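# Three minimax rates for the doubly stochastic self-exciting process with rough parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the exponential Hawkes process whose baseline $\nu$, amplitude $a$ and decay rate $b$ all vary in time, under high-frequency asymptotics. The parameter path is $\gamma$-Hölder, stays in a compact subcritical set and does not react to the events. For $1/6<\gamma<1/4$ we determine the minimax rate for the time average of every smooth function of the form $\alpha\nu+g(a,b)$. Apart from constant functions, exactly three rates occur. The integrated amplitude has rate $n^{-1/2}$. The integrated branching ratio $a/b$ has rate $\sqrt{\log n/n}$. The integrated baseline and the integrated decay rate, although linear in the path, have the rate $n^{-4\gamma/(1+4\gamma)}$ of a quadratic functional. This last rate is exact on the larger range $1/12<\gamma<1/4$, where it is therefore the minimax rate for the integrated parameter.

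## 1 Introduction

Self-exciting processes [12] are used to split market activity into an exogenous part and a part triggered by earlier events. The split is summarized by the branching ratio, whose estimation is known to be sensitive to variations of the baseline [10]. Since volatility appears to have regularity close to $0.1$ [11], it is natural to ask what can be learned when the parameters of the order flow are rough as well.

Clinet and Potiron [6] introduced a model in which all three parameters $\theta^*_t=(\nu^*_t,a^*_t,b^*_t)$ of the exponential Hawkes process vary, and estimated $\Theta=\int_0^1\theta_t^*dt$ from about $n$ events. Their bias-corrected local MLE satisfies a central limit theorem when the regularity $\gamma$ exceeds $3/4$. For rougher paths they obtain the rates $n^{-p}$, $p<\gamma/(1+2\gamma/3)$, and leave their optimality open [6, Section 5.3].

Other work treats time-varying baselines [5, 20], locally stationary processes [22] and parametric time-varying reproduction rates [7]. For stationary processes, semiparametric efficiency is studied in [8], and minimax estimation of the branching ratio under long memory in [14]. We know of no sharp rate when all three parameters are rough.

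For density functionals, regularity $1/4$ is the classical boundary. Below it, linear functionals keep the rate $n^{-1/2}$, while nonlinear ones cannot be estimated faster than $n^{-4\gamma/(1+4\gamma)}$ [1, 2]. We show that the self-exciting process divides its functionals differently.

| Target | Minimax rate | Range proved |
|---|---|---|
| $\int a^*_t\,dt$ | $n^{-1/2}$ | $1/6<\gamma<1/4$ |
| $\int (a^*_t/b^*_t)\,dt$ | $\sqrt{\log n/n}$ | $1/6<\gamma<1/4$ |
| $\int\nu^*_t\,dt$, $\int b^*_t\,dt$, $\Theta$ | $n^{-4\gamma/(1+4\gamma)}$ | $1/12<\gamma<1/4$ |

At $\gamma=1/5$, for instance, the exponent $3/17$ of [6] becomes $4/9$ for $\Theta$, and $1/2$ up to a logarithm for the branching ratio. The three lines are cases of a classification of all smooth functions $\alpha\nu+g(a,b)$.

Several general ideas are borrowed. Cancelling bias to second order is the aim of projected scores and higher-order orthogonality [23, 19, 3], and of higher-order influence functions [21]. Removing a pilot error by a Taylor expansion with independent subsamples follows [15, 18]. The lower bounds compare two mixtures, as in [2]. What is new is an exact second-order cancellation from a single trajectory, together with the identities between scores that show when it is impossible.

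Section 2 gives the setup and Section 3 an informal explanation. Section 4 states the results, Section 5 defines the estimator and Section 6 concludes. All proofs are in the Appendix.

## 2 The setup

We take the horizon equal to $1$. As in [6], we observe a point process $N^n$ with intensity
$$\lambda^n_*(t)=n\nu^*_t+\int_0^{t-}na^*_s\,e^{-nb^*_s(t-s)}\,dN^n_s,\qquad t\in[0,1].$$
The amplitude and the decay rate are thus those in force when the exciting event occurs. Let $\mathcal C=\{(\nu,a,b):\nu>0,\ 0<a<b\}$.

**[K]** The set $K\subset\mathcal C$ is compact and convex, with nonempty interior. The path belongs to the class $\mathcal H(\gamma,R)$ of $K$-valued functions with $|\theta^*_t-\theta^*_s|\le R|t-s|^\gamma$, where $R>0$.

For $f\in C^\infty(\mathcal C)$ put
$$\Theta(f)=\int_0^1f(\theta^*_t)\,dt,\qquad \mathcal R_n(f)=\inf_{\widehat\Theta}\ \sup_{\theta^*\in\mathcal H(\gamma,R)}\big(\mathbb E|\widehat\Theta-\Theta(f)|^2\big)^{1/2}.$$
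The upper bounds use the following condition, which covers the components of $\Theta$ and all smooth functions of the kernel.

**[F]** $f(\nu,a,b)=\alpha\nu+g(a,b)$, with $\alpha\in\mathbb R$ and $g$ smooth.

From Section 5 on, we work with $N_t=N^n_{t/n}$ and $\theta_t=\theta^*_{t/n}$ on $[0,n]$. Then
$$\lambda_t=\nu_t+\int_0^{t-}a_se^{-b_s(t-s)}dN_s,\qquad |\theta_t-\theta_s|\le Rn^{-\gamma}|t-s|^\gamma .$$
We write $\mathcal F_t$ for the history of $N$. Constants $C$ may change from line to line, and depend neither on $n$ nor on the path.

## 3 Outline of the problem: an illustrative example

This section is heuristic and is not used in the proofs. Between consecutive events the parameter moves by about $n^{-\gamma}$. Such movements cannot be tracked, and they create a bias of order $n^{-2\gamma}$, which exceeds $n^{-1/2}$ when $\gamma<1/4$.

Suppose that $a$ and $\nu$ oscillate quickly and in phase. Immigrants are then more fertile than other events. Their additional children look like additional immigrants produced by a fluctuating baseline. To recover $\int\nu$ one must therefore measure the covariance of the two oscillations, which is a quadratic functional. A similar confusion affects every function that is not of the form $c_0+aG(b)$.

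For $F=aG(b)$, the natural statistic compares an event at $s$ with a later event at $t$. Its hardest bias term comes from chains $s\to u\to t$ with $u$ close to $s$, and is the product of the fluctuation of $a$ at $s$ with that of $F$ at $u$. If $F=a$, this product is symmetric in $s$ and $u$, and can be measured from later times. Otherwise one needs an event between $s$ and $u$. This multiplies the variance by $1/(u-s)$, whose integral is a logarithm.

## 4 Main results

### 4.1 Upper and lower bounds

Let $f$ be nonconstant on $K$. We assign it a type and a rate according to its restriction to $K$.

* **Type I:** $f=c_0+c_1a$, and $r_n(f)=n^{-1/2}$.
* **Type II:** $f=c_0+aG(b)$ with $G$ smooth and nonconstant, and $r_n(f)=\sqrt{\log n/n}$.
* **Type III:** every other $f$, and $r_n(f)=n^{-4\gamma/(1+4\gamma)}$.

**Theorem 4.1 (upper bound).** *Assume [K], [F] and $0<\gamma<1/4$. For every $\varepsilon>0$,*
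$$\mathcal R_n(f)\le C\big(r_n(f)+n^{-3\gamma+\varepsilon}\big).$$

**Theorem 4.2 (lower bound).** *Assume [K] and $0<\gamma<1/4$. Let $f\in C^\infty(\mathcal C)$ be nonconstant on $K$. If $f$ is of type III, assume also $\gamma>1/12$. Then $\liminf_n\mathcal R_n(f)/r_n(f)>0$.*

### 4.2 The three rates

The main result follows at once.

**Theorem 4.3 (minimax rates).** *Assume [K] and [F], with $f$ nonconstant on $K$. If $1/6<\gamma<1/4$, then*
$$\mathcal R_n(f)\asymp r_n(f).$$
*For type III the same holds when $1/12<\gamma<1/4$. In particular, on this larger range the minimax rate for $\Theta$ is $n^{-4\gamma/(1+4\gamma)}$.*

**Remark 4.4 (random parameters).** The estimator does not use $R$. By conditioning, the upper bounds hold in probability for any $K$-valued process that is almost surely $\gamma$-Hölder and independent of the Poisson measure driving the events. This independence is also assumed in [6].

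### 4.3 What happens for other regularities?

For $1/12<\gamma\le1/6$, Theorem 4.1 shows that types I and II are still polynomially easier than type III, because $3\gamma>4\gamma/(1+4\gamma)$. We do not determine their exact rates for $\gamma\le 1/6$, nor that of type III for $\gamma\le1/12$. The exponent in Theorem 4.1 nevertheless improves on that of [6] for every $\gamma<1/4$.

## 5 Statistical implementation

The estimator is designed to attain the rates, and we make no claim about its finite-sample behavior. Fix a compact convex neighborhood $K'\subset\mathcal C$ of $K$, and put
$$h=\lceil n^\varepsilon\rceil,\quad \delta=(h/n)^\gamma,\quad \ell=n^{-\frac{1-4\gamma}{1+4\gamma}},\quad v_n=n\,r_n(f)^2,\quad \beta_n=\delta^3+r_n(f).$$
Thus $v_n$ equals $1$, $\log n$ or $1/\ell$, and $(\ell/n)^{2\gamma}$ is the type III rate. We take $\varepsilon$ so small that, for large $n$, $\delta\le h^{-1/2}$ and $\ell\delta^2\le(\ell/n)^{2\gamma}$.

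Let $z_t=g(a_t,b_t)+\alpha(1-a_t/b_t)\mathbb E\lambda_t$. Integrating the equation for $\mathbb E\lambda_t$ gives
$$\frac1n\int_0^nz_t\,dt=\Theta(f)+O(1/n).\tag{5.1}$$
Take $\Phi\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\Phi(\cdot-i)=1$, and set $\bar z_i=h^{-1}\int\Phi(t/h-i)z_t\,dt$.

**Proposition 5.1 (local statistics).** *Under the assumptions of Theorem 4.1, for $3\le i\le n/h-3$ there are statistics $U_i(\vartheta)$, smooth in $\vartheta\in K'$ and depending only on the events in $((i-2)h,(i+2)h]$, such that:*

1. *$U_i(\vartheta)$ and each of its derivatives have $\mathbb L^2$ norm $O(\sqrt{v_n})$, uniformly in $\vartheta$;*
2. *if $|\vartheta-\theta_{ih}|=O(\delta)$, then $\mathbb EU_i(\vartheta)=\bar z_i+O(\beta_n)$ and $\operatorname{Var}U_i(\vartheta)=O(v_n/h)$.*

To choose $\vartheta$ we use moments. Let $\xi_k=N((k,k+1])$, and let $y(\vartheta)$ be the mean of $(\xi_0,\xi_0\xi_1,\xi_0\xi_2)$ for the stationary process with parameter $\vartheta=(\nu,a,b)$. With $c=b-a$, one has [12]
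$$\mathbb E\xi_0=\frac{\nu b}{c},\qquad \operatorname{Cov}(\xi_0,\xi_j)=\frac{\nu b\,(b^2-c^2)}{2c^4}(1-e^{-c})^2e^{-c(j-1)},\quad j\ge1.$$
These formulas determine $c$, then $b$, then $\nu$, smoothly. Hence there is a smooth $\iota:\mathbb R^3\to K'$, with bounded derivatives, such that $\iota\circ y$ is the identity on $K$.

Fix an integer $J\ge4/\varepsilon$. For $0\le j\le J$, let $\hat y_{i,j}$ be the average of $(\xi_k,\xi_k\xi_{k+1},\xi_k\xi_{k+2})$ over the $h$ integers starting at $(i-6-3j)h$. Define
$$\widehat U_i=\sum_{S\subset\{1,\dots,J\}}\frac{(J-|S|)!}{J!}\,D^{|S|}(U_i\circ\iota)(\hat y_{i,0})\big[(\hat y_{i,j}-\hat y_{i,0})_{j\in S}\big].\tag{5.2}$$
The estimator is $(h/n)\sum_i\widehat U_i$, summed over $3J+10\le i\le n/h-3$ and projected on the interval $f(K)$.

## 6 Conclusion

In the range studied here, the functionals that can be estimated at or near the parametric rate are those that are linear in the excitation kernel. Linearity in $(\nu,a,b)$ is not enough. In particular, the average branching ratio can be measured much more accurately than the average exogenous intensity.

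Exact rates below the ranges of Theorem 4.3 remain open, as do limit distributions and adaptation to $\gamma$. Theorem 4.2 also covers functions outside [F], for which we have not proved an upper bound.

## 7 Appendix

### 7.1 Moments and dependence

**Lemma 7.1.** *Consider linear Hawkes processes with uniformly bounded baselines, in which the kernel emitted at $s$ is at most $Ce^{-2c_*(t-s)}$ and has mass at most a constant smaller than $1$. Put $X_t=\int_0^te^{-c_*(t-s)}dN_s$ and $\bar N=N+\mathrm{Leb}$. The following hold uniformly.*

(a) *$\mathbb Ee^{X_t/C}\le C$.*

(b) *If $F\ge0$ is a function of $j$ variables in an interval $I$ of length at least $1$, then, integrating over distinct points,*
$$\mathbb E\Big[(1+\bar N(I))^2\Big(\int^{\ne}F\,d\bar N^{\otimes j}\Big)^2\Big]\le C|I|^C\|F\|_2^2 .$$

(c) *Let $N^{(k)}$ be obtained by deleting the clusters of length greater than $k$. Its restrictions to intervals at mutual distance greater than $k$ are independent. It differs from $N$ on a given unit interval with probability at most $Ce^{-k/C}$.*

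(d) *The averages $\hat y_{i,j}$, and $h^{-1}\int F\,dN$ for bounded $F$ supported on an interval of length $O(h)$, differ from their means by $O(h^{-1/2})$ in every $\mathbb L^p$.*

*Proof.* Use the cluster representation [13]. Cluster sizes are dominated by a subcritical Poisson Galton–Watson progeny. The kernels remain subcritical after multiplication by $e^{(t-s)/C}$ for large $C$. So sizes and lengths have uniform exponential moments, and Campbell's formulas give (a) and (c).

In the Poisson embedding [4], Mecke's formula expresses a factorial moment density as the expectation of a product of intensities, with finitely many events inserted. Each inserted event adds one cluster, so these densities are bounded. Expanding the square in (b) according to coinciding points and applying Cauchy–Schwarz proves (b).

For (d), telescope over $k$. The $k$th difference is an average of $O(k)$-dependent terms with $\mathbb L^p$ norms at most $Ce^{-k/C}$. The Marcinkiewicz–Zygmund inequality gives a summable bound. ∎

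### 7.2 A calculus on a short window

Fix $\vartheta=(\nu,a,b)\in K'$ and translate time so that the window is $(0,W]$. The constant $W$ is small and depends only on $K'$. Put
$$x=a\int_{(-h,0]}e^{bs}dN_s,\qquad \sigma_t=\nu+xe^{-bt},\qquad \phi_{st}=ae^{-b(t-s)}.$$
These quantities are observed. Let $\sigma_t+\Delta_t$ be the value of the true intensity at $t$ if no event occurs in $(0,t)$. The function $\Delta$ is $\mathcal F_0$-measurable but unknown. Write $I_t=\int_0^t\Delta$. The other unknowns are
$$m_s=(m^a_s,m^b_s)=(a_s-a,\,b_s-b),\qquad d_{st}=d_s(t)=\big(a_se^{-b_s(t-s)}-\phi_{st}\big)\mathbf 1_{t>s}.$$
Let $\mathcal E_j$ be the span of $t^ke^{-bt}$, $0\le k\le j$. On $t>s$, the Taylor expansion of $d_s$ to order $j$ in $m_s$ lies in $\mathcal E_j$. Its linear part is
$$\dot d_s(t)=\big(m^a_s-a(t-s)m^b_s\big)e^{-b(t-s)}.$$

On functions of $(x,\Delta)$ define
$$\tau_sF(x,\Delta)=F(x+ae^{bs},\Delta+d_s),\qquad\nabla_s=\tau_s-1,$$
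$$\mathsf T_s=(\sigma_s+\Delta_s)\tau_s-\sigma_s=\sigma_s\nabla_s+\Delta_s\tau_s,\qquad V_u=e^{-I_u}.$$
A *word* is an expression $\mathsf T_{s_1}\cdots\mathsf T_{s_j}V_u$ with $0<s_1<\dots<s_j\le u\le W$, where $u$ is either a free variable or equal to $s_j$.

A *weight* is a function $\omega$ of the time variables and of $(\vartheta,x)$, smooth in $(\vartheta,x)$. We require that $\omega$ and each of its derivatives in $(\vartheta,x)$ be bounded by $C(1+x)^C\bar\omega$, for a deterministic envelope $\bar\omega$. Norms of weights are norms of envelopes. A weight with envelope $1$ is called *tempered*.

**Lemma 7.2.** *The integral of a word against a weight $\omega$ equals $\mathbb E[\psi\mid\mathcal F_0]$ for a statistic $\psi=\psi(\vartheta)$. This statistic and each of its derivatives in $\vartheta$ have $\mathbb L^2$ norm $O(\|\bar\omega\|_2)$. They are bounded by $C\|\bar\omega\|_\infty e^{C_0WX_0}$, where $C_0$ depends only on $K'$.*

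*Proof.* Expand the word as a sum over $S\subset\{s_1,\dots,s_j\}$ of known polynomials in $x$ times $\prod_{s\in S}[(\sigma_s+\Delta_s)\tau_s]V_u$. This product is the conditional density that the events in $(0,u]$ are exactly $S$, multiplied by the known factor
$$\exp\int_0^u\Big(\sigma_t+\sum_{s\in S,\,s<t}\phi_{st}\Big)dt .$$
So we evaluate the product of the weight and the known factors at the observed events, and integrate out the other variables. When $u=s_j\in S$, the evaluation is at the first $|S|$ events.

The densities are at most $C(1+X_0)^j$. The variable $x$ and its derivatives in $\vartheta$ are $O(X_0)$. The bounds follow from Lemma 7.1(a) when $W$ is small. ∎

Write $F\equiv F'$ if the Taylor expansions in $(\Delta,m)$ agree up to order two. A family $F$ indexed by time variables is *available* if, for every weight $\omega$, the integral $\int\omega F$ is $\equiv$ to a finite sum of weighted integrals of words. The new weights must have $\mathbb L^p$ norms at most $C\|\bar\omega\|_p$ for $p=1,2,\infty$. Tempered combinations and integrals of available families are available.

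In the following lemmas the time variables lie in $[W_0,W-W_0]$, for an arbitrary fixed $W_0>0$. *Auxiliary times* are averaged uniformly over fixed disjoint compact subintervals of $(0,W_0/2)$.

### 7.3 Products of two kernel fluctuations

Put $\bar d_s=e^{-bs}d_s$. Let $\partial_s$ denote differentiation in $\Delta$ along $\bar d_s$, and set
$$\bar{\mathsf T}_s=ax\,\partial_x+x\,\partial_s+\Delta_s .$$
The next lemma isolates the terms that grow like $x^2$.

**Lemma 7.3.** *Let $F$ be a linear combination of words with coefficients free of $x$, and let $\bar F$ be obtained by replacing each $\mathsf T$ by $\bar{\mathsf T}$. Take auxiliary times $o_1>\dots>o_9$ and $(q_1,\dots,q_9)=(0,0,1,0,0,1,0,1,0)$. Let $Q(F)$ be the coefficient of $x^2$ in the second-order part of*
$$(\bar{\mathsf T}_{o_6}-aq_6)\cdots(\bar{\mathsf T}_{o_1}-aq_1)\bar F .$$
*Then $Q(F)$ is available.*

*Proof.* Give a monomial the index $(j,p,q)$ if it has $j$ factors $\Delta$ or $d$, degree $p$ in $(x,\Delta)$, and degree $q$ in $x$. The operator $\sigma_s\nabla_s$ preserves $j$ and does not increase $p$. Its part preserving $p$ is $ax\partial_x+x\partial_s$. The operator $\Delta_s\tau_s$ increases $j$ by one and $p$ by at most one.

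Since $p=j$ in $V_u$, we always have $p\le j$, and the terms with $p=j$ are computed by $\bar{\mathsf T}$. Discard $j\ge3$ and list the indices as
$$000,\ \ 110,\ 111,\ 100,\ \ 220,\ 221,\ 222,\ 210,\ 211,\ 200 .$$
The operator $\mathsf T_s$ is triangular for this order, with diagonal entry $aq$.

Apply $\mathsf T_{o_i}-aq_i$ to $F$ for $i=1,\dots,9$ in turn. The first six operators remove the first six indices, leaving $x^2Q(F)$ and terms with the last three indices. The last three operators annihilate those terms. The result is $\pi(x)Q(F)$, where $\pi$ is a quadratic polynomial with coefficients smooth in $(\vartheta,o_7,o_8,o_9)$.

When these times are $0$, the operator $\sigma_0\nabla_0$ has eigenfunctions $1$, $\sigma_0$, $\sigma_0(\sigma_0+a)$, with eigenvalues $0,a,2a$. Then $\pi=4a^3\sigma_0(\sigma_0+a)$. For small $W$ we therefore have $\pi\ge(1+x)^2/C$ on $x\ge0$, and $1/\pi$ is tempered. ∎

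**Lemma 7.4.** *For $r<s$, the families*
$$m^a_rm^a_s,\qquad m^b_rm^b_s,\qquad m^a_rm^b_s+m^b_rm^a_s,\qquad(s-r)\,m^a_rm^b_s\tag{7.1}$$
*are available. If $\omega$ is tempered, then $\int_{s-r>1/n}\omega\,m^a_rm^b_s$ is $\equiv$ to a sum of weighted integrals of words, whose weights have $\mathbb L^1$, $\mathbb L^2$ and $\mathbb L^\infty$ norms $O(1)$, $O(\sqrt{\log n})$ and $O(n)$.*

*Proof.* In second-order terms we may replace $d_s$ by $\dot d_s\mathbf 1_{t>s}$. Let $M_u(e)=\int_u^\infty e$ for $e\in\mathcal E_1$. In $Q(F)$ every $\Delta$ has been replaced by some $\bar d$. We may therefore compute it with $V_u=\exp(M_u(\Delta)-I_\infty(\Delta))$, where $I_\infty$ is the integral over $(0,\infty)$.

The six monomials of degree at most two in the coordinates of $M_u$ are linearly independent functions of $u$. They span $1$, $u^ke^{-bu}$ for $k\le1$, and $u^ke^{-2bu}$ for $k\le2$. Integrating over $u\in(W-W_0,W)$ against a suitable tempered function thus isolates the part of degree one or two in $M_u$, and replaces $M_u$ by any prescribed linear form $M$. In effect, $V_u$ may be replaced by
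$$\tfrac12M(\Delta)^2\qquad\text{or by}\qquad M(\Delta)\big(1-I_\infty(\Delta)\big).$$
Note also that the six operators defining $Q$ multiply an existing $x^2$ term by $16a^6$.

**Step 1.** To order two,
$$(\bar{\mathsf T}_r-a)\bar{\mathsf T}_s\,\tfrac12M(\Delta)^2=x^2M(\bar d_r)M(\bar d_s).$$
By Lemma 7.3 and polarization, $B(\dot d_r,\dot d_s)$ is available for every symmetric bilinear form $B$ on $\mathcal E_1$.

**Step 2.** For $r<p<s$, apply $(\bar{\mathsf T}_r-a)(\bar{\mathsf T}_p-a)\bar{\mathsf T}_s$ to $M(\Delta)(1-I_\infty(\Delta))$. The first operator gives
$$xM(\bar d_s)+\Delta_sM(\Delta)-x\big[M(\bar d_s)I_\infty(\Delta)+I_\infty(\bar d_s)M(\Delta)\big].$$
The middle term contributes to $Q$ only through its second derivative in $\Delta$, taken at two distinct times. This is a symmetric form, covered by Step 1. The other terms become $x^2$ times
$$\bar d_r(p)M(\bar d_s)-a\big[M(\bar d_s)I_\infty(\bar d_p)+I_\infty(\bar d_s)M(\bar d_p)\big].$$
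Now $I_\infty(\bar d_p)=\int_p^s\bar d_p+M_s(\bar d_p)$ and $I_\infty(\bar d_s)=M_s(\bar d_s)$. After subtracting another symmetric form, we find that
$$M(\dot d_s)\Big[\bar d_r(p)-a\int_p^s\bar d_p\Big]$$
is available.

Integrating this against $\omega(r,p,s)$ gives $\bar d_r(p)M(\dot d_s)$ the weight $\omega(r,p,s)-a\Omega(r,s)$, where $\Omega(p,s)=\int_{W_0}^p\omega(r,p,s)\,dr$. To obtain a prescribed weight $\omega_0$, solve
$$\Omega(p,s)=\int_{W_0}^p\omega_0(r,p,s)\,dr+a\int_{W_0}^p\Omega(r,s)\,dr$$
and put $\omega=\omega_0+a\Omega(r,s)$. The solution operator of this Volterra equation is bounded on every $\mathbb L^p$. Hence $\dot d_r(p)\,m^b_s$ is available.

**Step 3.** We have
$$m^a_r=\frac1{s-r}\int_r^s\Big(4-6\,\frac{p-r}{s-r}\Big)e^{b(p-r)}\dot d_r(p)\,dp .$$
This makes $(s-r)m^a_rm^b_s$ available. It also proves the last assertion, since the envelope $(s-r)^{-1}\mathbf 1_{\{r<p<s,\ s-r>1/n\}}$ has the stated norms.

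Finally, in the coordinates in which $\dot d_r$ is $m_r$, the function $\dot d_s$ is $e^{b(s-r)}(m^a_s+a(s-r)m^b_s,\ m^b_s)$. Step 1 now gives the other three families. ∎

Tempered combinations and integrals of the families (7.1) will be called *harmless*. We write $\simeq$ for $\equiv$ up to harmless terms. A tempered bilinear form in $(m_r,m_s)$ is harmless if $s-r$ is bounded below. It is also harmless if it is smooth in $(r,s)$ and symmetric at $r=s$.

### 7.4 Measuring the kernel to second order

**Lemma 7.5.** *For $r<s<t$, the families $\Delta_rd_{st}$ and*
$$H_{rst}=d_{st}-\nabla_s(\Delta_tI_t)+\phi_{rs}^{-1}\big[\nabla_r(\Delta_s\Delta_t)+d_{rs}d_{st}\big]$$
*are available. Consequently, so is $\Delta_rm_s$.*

*Proof.* Since $\mathsf T_tV_t=\Delta_tV_t$, a direct expansion gives
$$\mathsf T_s\mathsf T_tV_t\equiv\sigma_sA+\Delta_s\Delta_t+\Delta_sd_{st},\qquad A=d_{st}-\nabla_s(\Delta_tI_t).$$
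The term $\nabla_rA=-d_{st}\int_r^td_r-d_{rt}\int_s^td_s$ is symmetric at $r=s$, hence harmless.

Put $F=\mathsf T_r\mathsf T_s\mathsf T_tV_t$, $H=H_{rst}$ and $\Gamma_{rs}=(\sigma_s+\phi_{rs})/(\sigma_r\phi_{rs})$. Take auxiliary times $o<o'$. Since $H$ has no term quadratic in $\Delta$, shifting $\Delta$ at an auxiliary time creates only harmless terms. We obtain successively
$$\begin{aligned}
F/(\sigma_r\phi_{rs})&\simeq H+\Gamma_{rs}\Delta_r\,d_{st},\\
\mathsf T_pF/(\sigma_p\phi_{pr}\phi_{rs})&\simeq H+(\Delta_r/a+\Gamma_{pr}\Delta_p)\,d_{st},\qquad p\in\{o,o'\},\\
\mathsf T_o\mathsf T_{o'}F/(\sigma_o\phi_{oo'}\phi_{o'r}\phi_{rs})&\simeq H+(\Delta_r/a+\Delta_{o'}/a+\Gamma_{oo'}\Delta_o)\,d_{st}.
\end{aligned}$$
Eliminating $\Delta_o$ and $\Delta_{o'}$ from the last line leaves
$$\Big(1-\frac{\Gamma_{oo'}}{\Gamma_{or}}-\frac1{a\Gamma_{o'r}}\Big)\big(H+\Delta_rd_{st}/a\big).$$
Every $\Gamma$ equals $(1/a+1/\sigma_0)(1+O(W))$, uniformly in $x\ge0$. The first factor is therefore $-\sigma_0/(\sigma_0+a)+O(W)$, and has a tempered inverse. Thus $H+\Delta_rd_{st}/a$ is available.

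Comparing with the first line, and using $\Gamma_{rs}-1/a\ge1/\sigma_r$, separates the two families. The last assertion follows by integrating over $t$ in a fixed interval to the right of $s$. ∎

**Lemma 7.6.** *Let $F(\theta)=aG(b)$, where the smooth function $G$ may depend smoothly on $\vartheta$, and let $\dot F$ be its differential at $\vartheta$. Let $w$ be tempered, supported in $(0.4W,0.5W)$, and orthogonal to $\mathcal E_3$. Then there is a sum of weighted integrals of words which is $\equiv$ to*
$$\int w(s)\big[F(\theta_s)-F(\vartheta)-I_s\dot F(m_s)\big]ds\tag{7.2}$$
*up to an error at most $C(1+x)^C\sup|m|^2/n$. Its weights have the norms stated at the end of Lemma 7.4. If $G$ is constant, they are bounded.*

*Proof.* Average a time $o$ over $(0.1W,0.15W)$. For $0.2W\le s<t\le0.7W$, consider the available family
$$\Xi_{st}=H_{ost}+\int_s^t\phi_{su}\,(H_{sut}-H_{out})\,du .$$
We have $\nabla_s(\Delta_tI_t)=d_{st}I_s+\int_s^t\nabla_s(\Delta_u\Delta_t)du$ and $\phi_{su}/\phi_{ou}=a/\phi_{os}$. Hence
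$$\Xi_{st}\simeq d_{st}(1-I_s)+\int_s^td_{su}d_{ut}\,du+\phi_{os}^{-1}\nabla_o\Big[\Delta_t\Big(\Delta_s-a\int_s^t\Delta\Big)\Big].\tag{7.3}$$
We integrate this against a weight $k=k_1+k_2$.

**Step 1: the first term.** Choose $\kappa$ supported in $(0.1W,0.2W)$ with
$$\int\kappa(u)(-u)^je^{-bu}du=G^{(j)}(b),\qquad j=0,1,2,$$
and set $k_1(s,t)=w(s)\kappa(t-s)$. Here and below, functions with prescribed moments are obtained by inverting a Gram matrix, so they are smooth in $\vartheta$. Since $\int\kappa(t-s)d_{st}\,dt\equiv F(\theta_s)-F(\vartheta)$, the first term of (7.3) yields (7.2).

**Step 2: the third term.** Let $B_k$ be the symmetric bilinear form with
$$B_k(\Delta,\Delta)=\iint k(s,t)\,e^{bs}\,\Delta_t\Big(\Delta_s-a\int_s^t\Delta\Big)ds\,dt .$$
The integrated third term is a multiple of $2B_k(\Delta,d_o)+B_k(d_o,d_o)$. It is $\equiv0$ as soon as $B_k(\cdot,e)=0$ for all $e\in\mathcal E_1$. For such $e$ put $E(t)=\int_t^\infty e$ and $\tilde e=e-aE$. Then
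$$2B_k(\Delta,e)=\iint k(s,t)e^{bs}\big[\Delta_t\tilde e(s)+a\Delta_tE(t)-ae(t)I_t+e(t)(\Delta_s+aI_s)\big]ds\,dt.\tag{7.4}$$

Let $e_0,e_1$ be a basis of $\mathcal E_1$, and write $2B_{k_1}(\Delta,e_j)=\int\rho_j\Delta$. The $\rho_j$ are tempered and supported in $[0.4W,0.7W]$. For $e'\in\mathcal E_2$, the substitution $t=s+u$ shows that $B_{k_1}(e',e_j)$ is the integral of $w(s)e^{-bs}$ against a polynomial of degree at most three. It therefore vanishes, so $\rho_j\perp\mathcal E_2$.

Because $a\ne b$, the functions $\tilde e_0,\tilde e_1$ form a basis of $\mathcal E_1$. Choose $\zeta_0,\zeta_1$ supported in $(0.2W,0.3W)$ with $\int\zeta_j=0$ and $\int\zeta_j\tilde e_l=\mathbf 1_{j=l}$. Set
$$k_2(s,t)=-e^{-bs}\sum_j\zeta_j(s)\rho_j(t).$$
In (7.4) with $k=k_2$ and $e=e_l$, the first summand gives $-\int\rho_l\Delta$. The next two vanish because $\int\zeta_j=0$, and the last because $\rho_j\perp e_l$. Thus $B_k(\cdot,e_l)=0$. Also $\int k_2(s,t)d_{st}\,dt\equiv0$, since $\rho_j\perp\mathcal E_2$, so Step 1 is unaffected.

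**Step 3: the second term.** It contributes
$$\iint_{s<u}\dot d_s(u)\int_u^Wk(s,t)\dot d_u(t)\,dt\,ds\,du .$$
For $k_2$, the inner integral vanishes unless $u\ge0.4W$, so this part is harmless. For $k_1$, the region $u-s\ge0.1W$ is harmless. On the remaining region the bilinear form is smooth in $u-s$, and up to a harmless term it equals
$$w(s)\,m^a_s\,\dot F(m_u)=w(s)\big[G(b)\,m^a_sm^a_u+aG'(b)\,m^a_sm^b_u\big].$$
The first summand is harmless. The second vanishes if $G$ is constant. Otherwise we remove it on $u-s>1/n$ by Lemma 7.4, and the rest is the stated error. ∎

### 7.5 Proof of Proposition 5.1

Choose $w\in C_c^\infty(0.4W,0.5W)$, smooth in $\vartheta$, with $\int w=1$ and orthogonal to
$$s^j\ (1\le j\le J),\qquad s^je^{-bs},\quad s^je^{-(2b-a)s}\quad(0\le j\le3).$$
This is possible because $0$, $b$ and $2b-a$ are distinct. We construct a statistic attached to time $0$ whose mean is close to $\int w(s)z_s\,ds$.

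When estimating errors we assume $|\theta_s-\vartheta|=O(\delta)$ on $[-h,1]$. Then $\Delta_t=\nu_t-\nu+D(t)$, where $D$ is the error in the excitation from the past, and $|D|+|D'|\le C\delta X_0$. By Taylor's formula and Lemma 7.1(a), the remainder hidden in $\equiv$ is $O(\delta^3)$ in $\mathbb L^2$, provided the weights are bounded in $\mathbb L^1$. All weights below are.

**Step 1: expansion.** For types I and II, apply Lemma 7.6 with $F=f-c_0$.

For type III, first take $G$ affine with $G(b)=\partial_ag$ and $aG'(b)=\partial_bg$ at $\vartheta$. Then $g(a_s,b_s)-g(a,b)$ is $\equiv$ to $F(\theta_s)-F(\vartheta)$ plus a quadratic form in $m_s$.

If $\alpha\ne0$, let $\bar\lambda_s=\mathbb E[\lambda_s\mid\mathcal F_0]$. The statistic $(1-a/b)\int w\,dN$ has conditional mean $(1-a/b)\int w\bar\lambda$, so it remains to represent $\int w\bar\lambda_s(a_s/b_s-a/b)\,ds$. We have
$$\bar\lambda_s=\sigma_s+\Delta_s+\int_0^s(\phi_{rs}+d_{rs})\bar\lambda_r\,dr .$$
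Its value $\bar\sigma_s$ at $\Delta=m=0$ is affine in $x$, and is a combination of $1$ and $e^{-(b-a)s}$. Its first-order part is $\Delta_s$ plus integrals of $\Delta_r$ and $m_r$ over $r<s$. Since $w\bar\sigma\perp\mathcal E_3$, Lemma 7.6 applies with the weight $w\bar\sigma$ and $G(b)=1/b$.

In every case, the terms still to be represented are of two kinds:

* integrals of $\Delta_rm_s$, and for type III also of $m_rm_s$, over $0<r<s$ and $s\in\operatorname{supp}w$, with tempered coefficients that are polynomial in $x$;
* for type III only, diagonal terms $\int w\,m_sm_s\,ds$ and $\int w\,\Delta_sm_s\,ds$.

**Step 2: diagonal terms.** Let $p_s$ be $w(s)\Delta_s$ or a component of $w(s)m_s$, and put $c(u)=\int p_s(m_{s+u}-m_s)\,ds$. Then
$$c(2u)-2c(u)=\int(p_{s-u}-p_s)(m_{s+u}-m_s)\,ds .$$
It follows that
$$|c(u)|\le\tfrac12|c(2u)|+C(1+X_0)\big[(u/n)^{2\gamma}+\delta^2u^{1+\gamma}\big].$$
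Iterating up to unit scale, and using $2\gamma<1$, gives
$$|c(u)|\le C(1+X_0)\big[(u/n)^{2\gamma}+u\delta^2\big].$$
We may therefore replace the last factor $m_s$ by its average over $(s,s+\ell)$, at a cost $O(r_n(f))$ in $\mathbb L^2$. Writing the quadratic form in $m$ symmetrically, we obtain families available by Lemmas 7.4 and 7.5. The new weight has $\mathbb L^1$ norm $O(1)$ and squared $\mathbb L^2$ norm $O(1/\ell)$.

**Step 3: off-diagonal terms.** The part $r\ge W/10$ is covered by Lemmas 7.4 and 7.5, after discarding the $m_rm_s$ terms with $s-r<1/n$.

For $r<W/10$ there is no room for auxiliary times, so we move the origin. Let $(\tilde x,\tilde\Delta)$ be the state at time $-W$, computed from the events after $-h$. Then
$$x=e^{-bW}\tilde x+a\int_{(-W,0]}e^{bu}dN_u,\qquad\Delta=\tilde\Delta+\int_{(-W,0]}d_u\,dN_u .$$
Conditioning the remaining terms on $\mathcal F_{-W}$ involves only conditional expectations of $P(x)$ and $P(x)dN_u$, for polynomials $P$. By the cluster representation, moment densities on a bounded interval are polynomial in the baseline and locally Lipschitz in the kernel. Since our terms already have order two, we may evaluate these expectations at $\tilde\Delta=m=0$, with an error $O(\delta^3)$ in $\mathbb L^2$. They are then tempered polynomials in $\tilde x$.

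We obtain terms $\tilde\Delta_rm_s$ with $r>0$, which are available on the window $(-W,W]$, and terms $m_um_s$ with $-W<u<W/10$. The latter contain no $\tilde\Delta$, so conditioning them on $\mathcal F_{-2W}$ changes only their coefficients. They are then harmless on $(-2W,W]$. We take $W$ small enough for all the lemmas to hold on these longer windows.

**Step 4: averaging.** Lemma 7.2 now gives a statistic
$$\psi_0=g(a,b)+\alpha(1-a/b)\int w\,dN+\psi^\circ_0 .$$
For every $\vartheta\in K'$, it and its derivatives have $\mathbb L^2$ norm $O(\sqrt{v_n})$. When $\vartheta$ is within $O(\delta)$ of the path,
$$\mathbb E\psi_0=\int w(s)z_s\,ds+O(\beta_n),\qquad\big\|\mathbb E[\psi^\circ_0\mid\mathcal F_{-2W}]\big\|_2=O(\delta).$$

Let $\psi_t$ be its translate, and put $U_i=h^{-1}\int\Phi(t/h-i)\psi_t\,dt$. Assertion 1 is immediate. By the vanishing moments of $w$, convolution with $w$ changes $\Phi(\cdot/h-i)$ by $O(h^{-J})=O(1/n)$. This gives the mean in assertion 2.

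The variables $\psi^\circ_t-\mathbb E[\psi^\circ_t\mid\mathcal F_{t-2W}]$ are uncorrelated at distances greater than $3W$. With Lemma 7.1(d), this gives $\operatorname{Var}U_i\le C(v_n/h+\delta^2)\le Cv_n/h$. ∎

### 7.6 Proof of Theorem 4.1

The estimator is bounded, and $N=N^{(h)}$ on $[0,n]$ outside an event of probability $Cne^{-h/C}$. We may therefore compute it from $N^{(h)}$. By the pointwise bound in Lemma 7.2, this changes the moments in Proposition 5.1 by less than any power of $1/n$. The objects $U_i(\cdot),\hat y_{i,0},\dots,\hat y_{i,J}$ are now independent, and the sequence $(\widehat U_i)$ has a bounded range of dependence.

Fix $i$ and let $\bar y=y(\theta_{ih})$. In the Poisson embedding, the process near $ih$ lies between two stationary processes with parameters within $O(\delta)$ of $\theta_{ih}$, apart from clusters longer than $h$. Since $\hat y_{i,j}$ is increasing in the configuration, this and Lemma 7.1(d) give
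$$\mathbb E\hat y_{i,j}=\bar y+O(\delta),\qquad\|\hat y_{i,j}-\bar y\|_p=O(h^{-1/2}).\tag{7.5}$$

Let $P$ be the Taylor polynomial of degree $J$ of $y\mapsto\mathbb EU_i(\iota(y))$ at $\hat y_{i,0}$. By (5.2) and independence, $\mathbb E[\widehat U_i\mid\hat y_{i,0}]$ is the polar form of $P$ evaluated at $(\mathbb E\hat y_{i,j})_{1\le j\le J}$. Here the polar form is the unique symmetric multi-affine function equal to $P$ on the diagonal.

By scaling and equivalence of norms, the polar form of a polynomial, at points of a ball, is bounded by $C_J$ times the supremum of the polynomial on that ball. Apply this to $P-\bar z_i$ on a ball of radius $C\delta$ around $\bar y$. Proposition 5.1 and Taylor's formula give
$$|\mathbb E\widehat U_i-\bar z_i|\le C\beta_n+C\sqrt{v_n}\,\mathbb E(|\hat y_{i,0}-\bar y|+\delta)^{J+1}\le C\beta_n .$$

By independence, (7.5) and the derivative bounds, $\|\widehat U_i-U_i(\theta_{ih})\|_2\le C\sqrt{v_n/h}$. Hence $\operatorname{Var}\widehat U_i\le Cv_n/h$.

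After summation the variance is $O(v_n/n)=O(r_n(f)^2)$. By (5.1), the bias is $O(\beta_n+h/n)$. As $\varepsilon$ is arbitrarily small, the theorem follows. ∎

### 7.7 Proof of Theorem 4.2

For type I, compare two constant paths whose amplitudes differ by $c_0n^{-1/2}$. By Lemma 7.1(a), their Kullback–Leibler divergence is $O(c_0^2)$, and the two-point bound applies. For the other types we compare two mixtures.

**Step 1: choice of a base point.** Suppose that, on the interior of $K$,
$$f_{\nu a}-f_\nu/b=0,\qquad f_{aa}=0,\qquad f_{ab}-f_b/a=0.\tag{7.6}$$
The second equation gives $f=c(\nu,b)+aG(\nu,b)$. The third gives $c_b=0$. The first reads $(b-a)G_\nu=c_\nu$, and varying $a$ gives $G_\nu=c_\nu=0$. So $f=c+aG(b)$ with $c$ constant. Evaluating $f_a$ along a segment of $K$ on which $b$ takes all its values shows that $G$ extends smoothly.

For type III we can thus fix an interior point $\vartheta=(\nu,a,b)$ at which one of the expressions (7.6) is nonzero. For type II we fix one at which $f_b\neq0$.

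**Step 2: the priors.** Let $\varphi$ be smooth and supported in $[-1,1]$, with $\varphi(0)=1$. Let $\Upsilon$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$\varphi_\ell(u)=\varphi(u/\ell),\qquad e_\ell(u)=e^{-bu}\Upsilon(u/\ell),\qquad k_\ell(u)=u^{-1}\Upsilon(u/\ell-1)\Upsilon(2-2u).$$

Cut $[0,n]$ into blocks of length $3L$, where $L=\log^2n$. On a block $(0,3L]$, take smooth cutoffs with values in $[0,1]$ and bounded derivatives. The cutoff $\chi$ is supported in $[2,L]$ and equals $1$ on $[3,L-1]$. The cutoff $\tilde\chi$ is supported in $[0,2L]$ and equals $1$ on $[1,2L-1]$.

We use kernels $k_{pq}$, indexed by $p,q\in\{\nu,a,b\}$, and a deterministic function $\mu$. Entries not listed are zero.

| Case | Kernels | $\mu_t/\rho_n$ | Contrast |
|---|---|---|---|
| A | $k_{a\nu}=\varphi_\ell,\ k_{\nu\nu}=-e_\ell$ | $-\tilde\chi_t\int_0^t\chi_se^{-b(t-s)}ds$ in coordinate $\nu$ | $f_{\nu a}-f_\nu/b$ |
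| B | $k_{aa}=\varphi_\ell,\ k_{a\nu}=-e_\ell$ | $0$ | $f_{aa}$ |
| C | $k_{ba}=\varphi_\ell,\ k_{b\nu}=-e_\ell$ | $-\chi_t/a$ in coordinate $b$ | $f_{ab}-f_b/a$ |
| D | $k_{b\nu}=k_{ba}=-k_{ab}=k_\ell$ | $\chi_t\int k_\ell$ in coordinate $b$ | $f_b\int k_\ell$ |

For type III choose a case among A–C with nonzero contrast, and take
$$\ell=n^{-\frac{1-4\gamma}{1+4\gamma}},\qquad\rho_n=c_0(\ell/n)^{2\gamma},\qquad M_n=1.$$
For type II choose D, with
$$\ell=n^{-(1/4-\gamma)/4},\qquad\rho_n=c_0(n\log n)^{-1/2},\qquad M_n=\ell^{-1}\log n.$$
Here $c_0>0$ is a small constant.

Write each kernel as $k(u)=\int\hat k(\omega)e^{i\omega u}d\omega$. Split the frequencies into $|\omega|\le1$ and the shells $2^{j-1}<|\omega|\le2^j$. The integral $\kappa_j$ of $|\hat k|$ over the $j$th set is at most $CM_n(1+2^j\ell)^{-2}$. For $\varphi_\ell$ this is scaling. For $e_\ell$ it follows from $e_\ell'+be_\ell=\ell^{-1}e^{-bu}\Upsilon'(u/\ell)$. For $k_\ell$ it follows from $\|k_\ell\|_1\le C\log n$ and $\|k_\ell'''\|_1\le C\ell^{-3}$.

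For each $(p,q,j)$, draw independently a uniform phase $U$ and a frequency $\omega$ with density proportional to $|\hat k_{pq}|$ on the $j$th set. Add the two functions
$$\sqrt{2\rho_n\kappa_j}\,\chi_s\cos(\omega s+U),\qquad \sqrt{2\rho_n\kappa_j}\,\tilde\chi_t\cos\big(\omega t+U+\arg\hat k_{pq}(\omega)\big)$$
to $\eta^p_s$ and $\tilde\eta^q_t$ respectively. The pair $(\eta,\tilde\eta)$ has the same law as its negative, and
$$\mathbb E\,\eta^p_s\tilde\eta^q_t=\rho_n\,\chi_s\tilde\chi_t\,k_{pq}(t-s).$$
Both functions have $\gamma$-Hölder norm at most $C\sqrt{\rho_nM_n}\,\ell^{-\gamma}$, and supremum at most $A_n=C\sqrt{\rho_nM_n}\log n$. Also $|\mu|\le CA_n^2$, and $\mu$ has Hölder norm $o(n^{-\gamma})$.

The two priors are the laws of
$$\theta^\pm=\vartheta+\eta\pm(\tilde\eta+\mu),$$
drawn independently on each complete block. For small $c_0$ and large $n$, they are supported in the class [K]. In all cases $nA_n^8$ is at most a negative power of $n$. In cases A–C, this is where $\gamma>1/12$ is used.

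By symmetry, odd terms in $(\eta,\tilde\eta)$ have mean zero. Taylor's formula therefore shows that the prior means of $\Theta(f)$ differ by $(2/3+o(1))\rho_n$ times the contrast. This is of order $c_0r_n(f)$. The prior variances are $O(A_n^2L/n)=o(1/n)$. It remains to show that the two mixture laws $P^\pm$ of $N$ are close.

**Step 3: reduction to one block.** At the end of each block, replace the remaining kernel of each of its events by the reference kernel $\phi$. Perturbed events occur at least $L$ before the end, so this changes $P^\pm$ by $O(ne^{-L/C})$ in total variation.

Given the past, the events of a block now have density $\bar\Lambda^\pm=\mathbb E_\eta\Lambda(\theta^\pm)$ relative to the reference intensity $\lambda^0_t=\nu+\int_{s<t}\phi_{st}dN_s$. Here $\mathbb E_\eta$ averages over the prior on that block, and
$$\Lambda=\prod_{t\in N\cap(0,3L]}\frac{\lambda_t}{\lambda^0_t}\ \exp\Big(-\int_0^{3L}(\lambda_t-\lambda_t^0)\,dt\Big).$$

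We use the inequality of Kabanov, Liptser and Shiryaev [17] (see also [16, Section V.4]). For two laws of a finite sequence, the squared total variation distance is at most a universal constant times the expected sum of the squared Hellinger distances between the successive conditional laws. Thus
$$\|P^+-P^-\|_{TV}^2\le C\sum_{\text{blocks}}\mathbb E\big(\sqrt{\bar\Lambda^+}-\sqrt{\bar\Lambda^-}\big)^2+o(1).\tag{7.7}$$
Each expectation follows $P^+$ before the block and the reference intensity inside it. Lemma 7.1 applies to this law.

Let $\zeta=A_nL\,\bar N((0,3L])$. Since $|\lambda_t/\lambda^0_t-1|\le CA_nL$, we have $|\log\Lambda|\le C\zeta$. Along the segment from $\vartheta$ to $\theta^\pm$, the $j$th derivative of $\Lambda$ in directions bounded by $A_n$ is at most $C\zeta^je^{C\zeta}$. By Lemma 7.1(a) and Hölder's inequality, $\zeta/(CA_nL^2)$ has a bounded exponential moment. So $\{\zeta>1\}$ is negligible, and the same symmetric Taylor expansion gives
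$$\mathbb E\big(\sqrt{\bar\Lambda^+}-\sqrt{\bar\Lambda^-}\big)^2\le C\,\mathbb ES^2+CA_n^8L^C,\qquad S=D\Lambda[\mu]+\mathbb E_\eta D^2\Lambda[\eta,\tilde\eta].\tag{7.8}$$

**Step 4: identities between scores.** On the block put $dZ_t=dN_t/\lambda^0_t-dt$, and
$$Y^a_s=\int_{u>s}e^{-b(u-s)}dZ_u,\qquad Y^b_s=-a\int_{u>s}(u-s)e^{-b(u-s)}dZ_u .$$
Let $S^\nu(ds)=dZ_s$, and $S^p(ds)=Y^p_sdN_s$ for $p=a,b$. Then $D\Lambda[\xi]=\sum_p\int\xi^p_sS^p(ds)$ and
$$D^2\Lambda[\xi,\tilde\xi]=\sum_{p,q}\iint\xi^p_s\tilde\xi^q_t\,\langle S^p(ds)S^q(dt)\rangle+\int D^2\lambda_t[\xi,\tilde\xi]\,dZ_t .$$
The angle brackets mean that terms in which two $dZ$ variables coincide are omitted. Note that $\partial_a^2\phi=0$ and $\partial_a\partial_b\phi=a^{-1}\partial_b\phi$. We may replace $\tilde\chi$ by $1$ in $S$, with an error $O(e^{-L/C})$ in $\mathbb L^2$.

*Cases A–C.* In the term containing $\varphi_\ell$, keep only the diagonal $t=s$. In the other term, replace $e_\ell(u)$ by $e^{-bu}\mathbf 1_{u>0}$. Then $S/\rho_n$ becomes the integral of $\chi_s$ against, respectively,
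$$\begin{aligned}
&\text{A:}\quad Y^a_s\,\big(dN_s/\lambda^0_s-dZ_s-ds\big),\\
&\text{B:}\quad\big(\langle Y^a_sY^a_s\rangle-\langle Y^a_sY^a_s\rangle\big)\,dN_s,\\
&\text{C:}\quad\big(\langle Y^b_sY^a_s\rangle+Y^b_s/a-\langle Y^b_sY^a_s\rangle-Y^b_s/a\big)\,dN_s .
\end{aligned}$$
All three vanish. Hence $S/\rho_n$ is a sum of integrals of $\langle S^p(ds)S^q(dt)\rangle$ against bounded kernels supported in $0<|t-s|\le\ell$.

Integrating last in the latest $dZ$ variable writes this sum as $\int\Psi_v\,dZ_v$, with $\Psi$ predictable. Its second moment is at most $\nu^{-1}\int\mathbb E\Psi_v^2\,dv$. Since $|dZ|\le C\,d\bar N$,
$$|\Psi_v|\le C\sum_{j=1}^2\bar N([v-\ell,v))^j+C\iint_{\substack{0<|t-s|\le\ell\\ s,t<v}}e^{-c_*(v-s)}\big(1+\bar N([s-1,v))\big)\,d\bar N_s\,d\bar N_t .$$
Split the range of $s$ into unit intervals and use Lemma 7.1(b). This gives $\mathbb E\Psi_v^2\le C\ell$, and so
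$$\mathbb ES^2\le C\rho_n^2L\ell.\tag{7.9}$$

*Case D.* There is no diagonal term, and
$$\frac S{\rho_n}=\iint\chi_s\,k_\ell(t-s)\,dN_s\Big\{\langle Y^b_s\,dZ_t\rangle+Y^b_s\,dt+\big(\langle Y^b_sY^a_t\rangle-\langle Y^a_sY^b_t\rangle\big)dN_t\Big\}.$$
Write $Y^b_s=Y^b_t+R^b$ and, when $t$ is an event, $Y^a_s=Y^a_t+1/\lambda^0_t+R^a$. Both remainders are integrals against $dZ_u$ over $u>s$. The integrand of $R^b$ is at most $C(t-s)e^{-c_*(u-s)}$ in absolute value. That of $R^a$ is at most the same quantity plus $\mathbf 1_{s<u<t}$.

The leading terms cancel, because $dZ_t+dt=dN_t/\lambda^0_t$. The expression in braces reduces to
$$\langle R^b\,dZ_t\rangle+R^b\,dt+\big(\langle R^bY^a_t\rangle-\langle R^aY^b_t\rangle\big)dN_t .$$
Again $S/\rho_n=\int\Psi_v\,dZ_v$ with $\Psi$ predictable. Since $uk_\ell(u)\le1$, the terms carrying a factor $t-s$ contribute $O(1)$ to $\|\Psi_v\|_2$. The remaining term is bounded by
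$$C\iiint_{s<u<t<v}k_\ell(t-s)\,e^{-c_*(v-s)}\,d\bar N_s\,d\bar N_u\,d\bar N_t .$$
By Lemma 7.1(b), its second moment is at most $C\int uk_\ell(u)^2du\le C\log n$. Therefore
$$\mathbb ES^2\le C\rho_n^2L\log n.\tag{7.10}$$

**Step 5: conclusion.** There are at most $n/(3L)$ blocks. In cases A–C we have $n\rho_n^2\ell=c_0^2$, and in case D we have $n\rho_n^2\log n=c_0^2$. By (7.7)–(7.10),
$$\|P^+-P^-\|^2_{TV}\le Cc_0^2+o(1).$$
Choose $c_0$ so that the distance is eventually below $1/2$. Under the two priors, $\Theta(f)$ concentrates at two values whose distance is of order $r_n(f)$. Under at least one prior, any estimator therefore errs by a fixed fraction of this distance with probability at least $1/4-o(1)$. ∎
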